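# Improving TensorSketch Using Tapered Trees and Norm Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

`TensorSketch` (Pham and Pagh, 2013) estimates the polynomial kernel $\langle x,y\rangle^p$ without bias from sketches of dimension $D$. Sharma et al. (2026) used complex signs to lower its variance on unit vectors to $(2^{p+1}-2)/D$, with sketching time $O(p(\mathrm{nnz}(x)+D\log D))$. The recursive sketch of Ahle et al. (2020) has variance $O(p/D)$ in the same time. Widening it until the variance is $O(1/D)$ costs order $p^2D\log(pD)$ operations.

We give an exactly unbiased sketch with variance at most $(1+\eta)/D$ at every degree, for any fixed $\eta\in(0,1]$ and even $D\ge 10^4/\eta^2$. For $D\ge p^2$ it runs within the time bound of `TensorSketch`. A second version runs in time $\tilde O(d+D+p^2)$ on $\mathbb R^d$. The estimate is an inner product in which a small, fixed set of coordinates is subtracted. As $d\to\infty$, the constant $1$ is optimal, and no constant below $2$ is possible without subtraction.

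## 1 Introduction

The degree-$p$ polynomial kernel on $\mathbb R^d$ is
$$k(x,y)=\langle x,y\rangle^p=\langle x^{\otimes p},y^{\otimes p}\rangle .$$
Its feature vector $x^{\otimes p}$ has $d^p$ entries, so one replaces it by a random sketch with $D$ entries, computed directly from $x$. Variances in this section refer to unit vectors.

The sketches of Kar and Karnick (2012) and Pham and Pagh (2013) are unbiased, with variance at most $(3^p-1)/D$. The second takes time $O(p(\mathrm{nnz}(x)+D\log D))$. The main theorem of Sharma et al. (2026) keeps this time and lowers the variance bound to $(2^{p+1}-2)/D$.

Exponential growth in $p$ is known to be avoidable. Ahle et al. (2020) arrange degree-two sketches of width $m\ge p$ in a binary tree and obtain variance $O(p/m)$. Each of the $2p-1$ nodes contributes to the error. For variance $O(1/D)$, one gives every node width $\Theta(pD)$ and compresses the output to $D$ coordinates. The total width is then $\Theta(p^2D)$.

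We replace this product of $p^2$ and $D$ by a sum, up to logarithmic factors, and also obtain the optimal leading constant in the variance.

**Contributions.** We construct *Norm-Corrected (NC)* `TensorSketch` (Definition 4). It consists of a random map $\Phi:\mathbb R^d\to\mathbb R^D$ and a fixed diagonal sign matrix $J$ with at most $\eta D/16$ negative entries. Theorem 2 shows that $\Phi(x)^\top J\Phi(y)$ is unbiased and has variance at most
$$\frac{(1-k(x,y)^2)^2+\eta}{D}\le\frac{1+\eta}{D}.$$
For fixed $\eta$, the sketching time can be made either
$$O\Big(p\,\mathrm{nnz}(x)+\big(D\log^2(2p)+p^2\sqrt D\big)\log(pD)\Big)\qquad\text{or}\qquad \tilde O(d+D+p^2).$$

The main new estimate is Lemma 4. It shows that most of the error of a tree sketch is explained by the errors in the two sketched norms. Once that part is removed, a node with $n$ leaves below it contributes only a fraction of order $(n/p)^2$ of its variance, so nodes near the leaves can be narrow. The true norms are known, and we cancel their errors with a short sequence of smaller independent sketches. This introduces no bias.

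The correction has a price: $\Phi$ is not linear in $x^{\otimes p}$, and the estimated Gram matrix can be indefinite. In high dimension, negative signs are necessary for our variance bound, whatever the running time (Theorem 6, Appendix B). For uses that require a linear sketch and the ordinary inner product, Theorem 3 analyzes the tree without the correction. For $p\ge2$ and $D\ge p^2$, it improves the variance bound of Sharma et al. in their own setting, and it replaces their term $pD\log D$ by $D\log^2(2p)\log D$.

**Implications of our results.** The estimated kernel matrix of $n$ points is symmetric and comes factored with rank at most $D$. It can therefore be applied to a vector in $O(nD)$ time. A weighted sum $\sum_i c_ik(x_i,y)$ is estimated without bias from the single stored vector $\sum_ic_i\Phi(x_i)$. Appending one coordinate to the inputs extends all the upper bounds to $(\langle x,y\rangle+c)^p$ with $c\ge0$.

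**Organization of the paper.** Section 2 discusses earlier work, and Section 3 fixes notation and the base sketches. Section 4 gives the construction and its analysis. Section 5 lists open questions. Appendix A proves two supporting lemmas, and Appendix B proves the lower bounds.

## 2 Related Work

`TensorSketch` convolves independent copies of `CountSketch` (Charikar et al., 2002). Avron et al. (2014) analyzed it on arbitrary tensors. Wacker et al. (2023) introduced *Complex-to-Real (CtR)* sketches for dense projections, and Sharma et al. (2026) carried them over to `TensorSketch`. Their sketches of orders one and two are our building blocks.

The tree, and the propagation of second moments through it, are due to Ahle et al. (2020). Khan et al. (2026) study a complex version for trace estimation and obtain relative variance $4p/m+16p^2/m^2$ at width $m$. Ma and Solomonik (2022) optimize the cost of Gaussian tensor network sketches under a sufficient condition in which every width grows with the number of nodes. Song et al. (2021) speed up spectral approximation by reusing one sketch across each level of the tree. Such reuse does not preserve unbiasedness in general. For dense inputs we share one randomized Hadamard transform (Ailon and Chazelle, 2009) among independently sampled leaves, as Woodruff and Zandieh (2022) do.

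Known norms have been used to improve degree-one projections through maximum likelihood (Li et al., 2006) and control variates (Kang and Hooker, 2017). Those estimators are nonlinear computations performed for each pair. Sharma et al. remark that they know of no analogue for `TensorSketch`. Our correction is a control variate whose coefficient is estimated from independent randomness, a standard way to avoid bias (Avramidis and Wilson, 1993). We iterate it and realize it as a single feature map.

Pennington et al. (2015) approximate polynomial kernels on the sphere by biased Fourier features. Liu et al. (2021) and Luo et al. (2021) use signed features for indefinite stationary kernels, and they also treat spherical polynomial kernels in this way. We use the same signed form of estimator with a different construction.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{nnz}(x)$ for the number of nonzero entries of $x$. Put $L=1+\lceil\log_2p\rceil$. For nonzero $x,y$, the normalized kernel value is
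$$\rho=\frac{\langle x,y\rangle^p}{\|x\|^p\|y\|^p}\in[-1,1].$$
Running times count arithmetic operations and square roots after the random choices have been drawn. The notation $\tilde O$ hides powers of $\log(pdD)$.

**Definition 1 ($\nu$-sketch).** A random real matrix $S$ is a *$\nu$-sketch* on a subspace $\mathcal P$ if, for all $z\in\mathcal P$,
$$\mathbb E\|Sz\|^2=\|z\|^2,\qquad \mathrm{Var}(\|Sz\|^2)\le\nu\|z\|^4 .$$
If no subspace is named, we mean the whole domain of $S$. This is the second-moment Johnson–Lindenstrauss property.

**Definition 2 (CtR sketches of orders one and two; Sharma et al., 2026).** Let $m$ be even. Let $h_1,h_2$ take uniform values in $\mathbb Z_{m/2}$, and let $s_1,s_2$ take uniform values in $\{\pm1,\pm\mathrm i\}$, with all values independent. For $b\in\mathbb Z_{m/2}$, form the complex coordinate
$$\sum_{h_1(i)=b}s_1(i)z_i\quad\text{(order one)},\qquad \sum_{h_1(i)+h_2(j)=b}s_1(i)s_2(j)z_{ij}\quad\text{(order two)}.$$
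The sketch in $\mathbb R^m$ lists the real and imaginary parts of these coordinates. Order one takes time $O(\mathrm{nnz}(z)+m)$. On $z=a\otimes a'$, order two takes time $O(\mathrm{nnz}(a)+\mathrm{nnz}(a')+m\log m)$ using the FFT.

## 4 *Norm-Corrected (NC)* `TensorSketch`

| Algorithm | Inner product | Variance bound | Sketching time, $O(\cdot)$ |
|---|---|---|---|
| CtR `TensorSketch` (Sharma et al.) | ordinary | $(2^{p+1}-2)/D$ | $p\,\mathrm{nnz}(x)+pD\log D$ |
| Tree of width $D$ (Ahle et al.) | ordinary | $O(p/D)$ | $p\,\mathrm{nnz}(x)+pD\log D$ |
| Tree of width $\Theta(pD)$, then `CountSketch` | ordinary | $(2+\eta)/D$ | $p\,\mathrm{nnz}(x)+p^2D\log D$ |
| Tapered tree (Theorem 3) | ordinary | $(1+\rho^2+\eta)/D+\gamma\rho^2$ | $p\,\mathrm{nnz}(x)+(DL^2+p^2/\gamma)\log(D/\gamma)$ |
| NC, hashed leaves (Theorem 2) | signed | $(1+\eta)/D$ | $p\,\mathrm{nnz}(x)+(DL^2+p^2\sqrt D)\log D$ |
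| NC, sampled leaves (Theorem 2) | signed | $(1+\eta)/D$ | $(d\log(2d)+DL^2+p^2\log D)\log D$ |

**Table 1.** Unbiased sketches on unit vectors, for fixed $\eta$ and $D\ge\max(p^2,10^4/\eta^2)$.

We first define a linear sketch whose widths shrink towards the leaves. We then combine several independent copies of it.

**Definition 3 (Tapered tree).** Fix $\lambda\in(0,1]$ and $M\ge1$. Take the binary tree with $p$ leaves in which a node $v$ with $n_v\ge2$ leaves below it has children with $\lceil n_v/2\rceil$ and $\lfloor n_v/2\rfloor$ leaves. Let $m_v$ be the least power of two with
$$m_v\ge c_0\Big(\frac p\lambda+\frac{LMn_v}{p}\Big),$$
where $c_0$ is an absolute constant fixed in the proof of Lemma 5.

At an internal node $v$ with children $\ell,r$, draw an independent CtR sketch $S_v:\mathbb R^{m_\ell}\otimes\mathbb R^{m_r}\to\mathbb R^{m_v}$ of order two. For the leaves, use one of two options.

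- *Hashed leaves.* Each $S_v$ is an independent CtR sketch of order one with $m_v$ rows. Put $I(x)=p\,\mathrm{nnz}(x)$.
- *Sampled leaves.* Pad $d$ to a power of two. Draw one matrix $U=d^{-1/2}H\,\mathrm{diag}(\sigma)$, where $H$ is the $\pm1$ Walsh–Hadamard matrix and $\sigma$ is uniform in $\{\pm1\}^d$. Each $S_v$ consists of $m_v$ independently and uniformly chosen rows of $U$, scaled by $\sqrt{d/m_v}$. Put $I(x)=d\log(2d)$.

Set $T_v=S_v$ at a leaf and $T_v=S_v(T_\ell\otimes T_r)$ otherwise. The *$(\lambda,M)$-tree* is the map $T$ at the root.

**Definition 4 (NC `TensorSketch`).** Let $\eta\in(0,1]$, let $D\ge10^4/\eta^2$ be even, and let $K$ be an integer with $2\le K\le\frac12\log_2D$. Put
$$\beta=\eta/25,\qquad\lambda=\beta^2D^{-1/K}.$$
For $2\le j\le K$, let $D_j$ be the least even integer that is at least $\beta^{j-1}D$, and put $M_j=D_j$. Put
$$D_1=D-\sum_{j=2}^K2^{j-1}D_j,\qquad M_1=D/\beta .$$
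For each $j$, independently draw a $(\lambda,M_j)$-tree $T_j$ and a CtR sketch $C_j$ of order one with $D_j$ rows. For a unit vector $x$, let
$$u_j(x)=C_jT_jx^{\otimes p},\qquad q_j(x)=\begin{cases}\|u_1(x)\|^2,&j=1,\\ \|T_jx^{\otimes p}\|^2,&j\ge2,\end{cases}\qquad \alpha_j(x)=\frac{1-q_j(x)}2 .$$
Start from $\Phi_K=u_K$ and $J_K=\mathrm{Id}_{D_K}$. For $j=K-1,\dots,1$, define
$$\Phi_j=\Big(u_j,\ \frac{1+\alpha_j}{\sqrt2}\,\Phi_{j+1},\ \frac{1-\alpha_j}{\sqrt2}\,\Phi_{j+1}\Big),\qquad J_j=\mathrm{diag}(\mathrm{Id}_{D_j},\,J_{j+1},\,-J_{j+1}).$$
Finally, put $\Phi(x)=\|x\|^p\,\Phi_1(x/\|x\|)$ for $x\neq0$, $\Phi(0)=0$, and $J=J_1$.

The following facts are standard in form; compare Avron et al. (2014) and Ahle et al. (2020). Appendix A gives the proof.

**Lemma 1.**

(a) If $S$ is a CtR sketch of order one with $m$ rows and $B$ is real symmetric, then $\mathrm{tr}(SBS^\top)$ has mean $\mathrm{tr}B$ and variance at most $2\|B\|_F^2/m$. In particular, $S$ is a $(2/m)$-sketch.

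(b) A CtR sketch of order two with $m$ rows is a $(6/m)$-sketch.

(c) If $S$ is a $\nu$-sketch on $\mathcal P$ and $z,z'\in\mathcal P$, then $\langle Sz,Sz'\rangle$ has mean $\langle z,z'\rangle$ and variance at most $\nu\|z\|^2\|z'\|^2$.

(d) Let $S$ be a $\nu$-sketch on $\mathcal P$, and let $S'$ be an independent $\nu'$-sketch on $\mathcal P'$. Put $\nu''=(1+\nu)(1+\nu')-1$. Then $S\otimes S'$ is a $\nu''$-sketch on $\mathcal P\otimes\mathcal P'$. If $S$ always maps $\mathcal P$ into $\mathcal P'$, then $S'S$ is a $\nu''$-sketch on $\mathcal P$.

**Theorem 2 (Main theorem).** *Let $p,d\ge1$, and let $\eta,D,K,\Phi,J$ be as in Definition 4. Then $\Phi$ takes values in $\mathbb R^D$, and $J$ has at most $\eta D/16$ negative entries. For all nonzero $x,y\in\mathbb R^d$, the estimator $\widehat k(x,y)=\Phi(x)^\top J\Phi(y)$ satisfies*
$$\mathbb E\,\widehat k(x,y)=\langle x,y\rangle^p,\qquad \mathrm{Var}\big(\widehat k(x,y)\big)\le\frac{(1-\rho^2)^2+\eta}{D}\,\|x\|^{2p}\|y\|^{2p}.$$
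*For every outcome of the random choices, $\Phi(x)$ is computed in time*
$$O\Big(K\,I(x)+\big(\eta^{-1}DL^2+\eta^{-2}Kp^2D^{1/K}\big)\log(pD)\Big).$$

*Proof.* By homogeneity, assume $\|x\|=\|y\|=1$. Note that $\beta\le1/25$ and $D\ge16/\beta^2$.

**Dimension.** The dimension of $\Phi_1$ is $\sum_j2^{j-1}D_j=D$. Since $2^{K+1}\le2\sqrt D\le\beta D/2$,
$$D-D_1\le\sum_{j=2}^K2^{j-1}(\beta^{j-1}D+2)\le\frac{2\beta}{1-2\beta}D+2^{K+1}\le3\beta D. \tag{1}$$
Thus $D_1$ is a positive even integer. The matrix $J$ has $(D-D_1)/2\le\eta D/16$ negative entries.

**One stage.** Let $T$ be any $(\lambda,M)$-tree, and let $C$ be an independent CtR sketch of order one with $m$ rows. Write
$$a=Tx^{\otimes p},\quad b=Ty^{\otimes p},\quad Z=\langle a,b\rangle,\quad N=\tfrac12(\|a\|^2+\|b\|^2).$$
Define $\tilde Z,\tilde N$ in the same way from $Ca,Cb$. By Lemma 5 below, $T$ is a $\lambda$-sketch on $\mathrm{span}\{x,y\}^{\otimes p}$ and
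$$\mathbb E(Z-\rho N)^2\le(1-\rho^2)^2/M. \tag{2}$$
Hence $Z,\tilde Z$ have mean $\rho$, and $N,\tilde N$ have mean $1$. By Lemma 1(c,d) and the triangle inequality in $L^2$,
$$\mathrm{Var}(Z)\le\lambda,\qquad\mathrm{Var}(N)\le\lambda,\qquad\mathrm{Var}(\tilde N)\le\lambda+4/m. \tag{3}$$
Condition on $T$ and apply Lemma 1(a) with $B=(ab^\top+ba^\top)/2$. This gives $\mathbb E[\tilde Z\mid T]=Z$ and
$$\mathbb E(\tilde Z-Z)^2\le\frac{\mathbb E[\|a\|^2\|b\|^2+Z^2]}m\le\frac{1+\rho^2+2\lambda}m. \tag{4}$$
Next put $z_\pm=a\pm b$ and
$$B=\tfrac14\big[(1-\rho)z_+z_+^\top-(1+\rho)z_-z_-^\top\big].$$
Then $\mathrm{tr}B=Z-\rho N$ and $\mathrm{tr}(CBC^\top)=\tilde Z-\rho\tilde N$. The cross term in $\|B\|_F^2$ is nonpositive, and $\mathbb E\|z_\pm\|^4\le4(1+\lambda)(1\pm\rho)^2$. So $\mathbb E\|B\|_F^2\le(1+\lambda)(1-\rho^2)^2/2$. Lemma 1(a) and (2) now give
$$\mathbb E(\tilde Z-\rho\tilde N)^2\le(1-\rho^2)^2\Big(\frac1M+\frac{1+\lambda}m\Big). \tag{5}$$

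**Expectation.** Let
$$R_j=\Phi_j(x)^\top J_j\Phi_j(y),\qquad X_j=\langle u_j(x),u_j(y)\rangle,\qquad Q_j=\tfrac12\big(q_j(x)+q_j(y)\big).$$
The identity $\frac12[(1+\alpha)(1+\alpha')-(1-\alpha)(1-\alpha')]=\alpha+\alpha'$ gives $R_j=X_j+(1-Q_j)R_{j+1}$. Equivalently,
$$R_j-\rho=(X_j-\rho Q_j)+(1-Q_j)(R_{j+1}-\rho). \tag{6}$$
Here $\mathbb EX_j=\rho$, $\mathbb EQ_j=1$, and $R_{j+1}$ is independent of $(X_j,Q_j)$. Starting from $R_K=X_K$, we get $\mathbb ER_j=\rho$ for every $j$.

**Variance.** The two terms in (6) are uncorrelated, because $R_{j+1}-\rho$ is centered and independent of stage $j$. Thus
$$\mathrm{Var}(R_j)=\mathbb E(X_j-\rho Q_j)^2+\mathrm{Var}(Q_j)\,\mathrm{Var}(R_{j+1}). \tag{7}$$
For $j\ge2$, the pair $(X_j,Q_j)$ has the form $(\tilde Z,N)$. By (2)–(4),
$$\mathbb E(X_j-\rho Q_j)^2\le\frac5{D_j},\qquad \mathrm{Var}(Q_j)\le\lambda,\qquad\mathrm{Var}(R_K)\le\lambda+\frac4{D_K}.$$
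Since $\lambda\le\beta/2$, iterating (7) yields
$$\mathrm{Var}(R_2)\le\sum_{j=2}^K\frac{5\lambda^{j-2}}{\beta^{j-1}D}+\lambda^{K-1}\le\frac{10}{\beta D}+\lambda^{K-1}.$$
The pair $(X_1,Q_1)$ has the form $(\tilde Z,\tilde N)$. By (1) and (5),
$$\mathbb E(X_1-\rho Q_1)^2\le\frac{(1-\rho^2)^2}D\Big(\beta+\frac{1+\beta^2}{1-3\beta}\Big)\le\frac{(1-\rho^2)^2+6\beta}D .$$
By (1) and (3), $\mathrm{Var}(Q_1)\le\lambda+8/D\le\frac32\beta^2$. Using $\lambda^K\le\beta^4/D$, we obtain
$$\mathrm{Var}(Q_1)\mathrm{Var}(R_2)\le\frac{15\beta}D+\lambda^K+\frac{8\lambda}D\le\frac{16\beta}D .$$
The variance bound follows from (7), since $22\beta\le\eta$.

**Time complexity.** By Lemma 5, stage $j$ costs $O(I(x)+(p^2/\lambda+M_jL^2)\log(pD))$. This also covers $C_j$ and $q_j$. We have $\sum_jM_j=O(D/\eta)$ and $1/\lambda=O(\eta^{-2}D^{1/K})$. Assembling $\Phi_K,\dots,\Phi_1$ costs $O(D)$, because the dimension at least doubles at each step. ∎

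**Remark.** Fix $\eta<1$.

1. The bound $(1+\eta)/D$ is below $(2^{p+1}-2)/D$ for every $p\ge1$.
2. With hashed leaves, $K=2$ and $D\ge p^2$, the time is $O(p(\mathrm{nnz}(x)+D\log D))$. The condition $D\ge p^2$ holds whenever $(2^{p+1}-2)/D\le1$. For $D\ge p^4$, the time is $O(p\,\mathrm{nnz}(x)+DL^2\log D)$.
3. With $K=\lfloor\frac12\log_2D\rfloor$ we have $D^{1/K}\le8$. The time is then $\tilde O(p\,\mathrm{nnz}(x)+D+p^2)$ with hashed leaves and $\tilde O(d+D+p^2)$ with sampled leaves.

A single stage gives a result for the ordinary inner product.

**Theorem 3 (Linear sketch).** *Let $D\ge2$ be even and $0<\gamma\le\eta\le1$. There is a random linear map $F:\mathbb R^{d^p}\to\mathbb R^D$ such that $\langle Fx^{\otimes p},Fy^{\otimes p}\rangle$ is unbiased, with variance at most*
$$\Big(\frac{1+\rho^2+\eta}D+\gamma\rho^2\Big)\|x\|^{2p}\|y\|^{2p}.$$
*The vector $Fx^{\otimes p}$ is computed in time $O\big(I(x)+(\eta^{-1}DL^2+p^2/\gamma)\log(pD/\gamma)\big)$.*

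*Proof.* Take $F=CT$, where $T$ is a $(\gamma/4,\,4D/\eta)$-tree and $C$ has $D$ rows. Writing $Z=\rho N+(Z-\rho N)$ and using (2) and (3), we get $\mathrm{Var}(Z)\le\gamma\rho^2/2+\eta/(2D)$. Adding (4) gives the variance bound, and Lemma 5 gives the time. ∎

For $p\ge2$ and $D\ge p^2$, the choice $\eta=1$, $\gamma=p^2/(2D)$ gives variance at most $(3+p^2/2)/D<(2^{p+1}-2)/D$ on unit vectors, in time $O(I(x)+DL^2\log D)$. For the bounded range of $D$ excluded by Theorem 2, the choice $\gamma=\eta/D$ gives variance at most $(2+2\eta)/D$.

It remains to establish (2). The next lemma is the reason that narrow nodes near the leaves do little harm.

**Lemma 4.** *Let $x,y$ be unit vectors and $\mathcal P=\mathrm{span}\{x,y\}$. On the tree of Definition 3, let the $S_v$ be any independent $\nu_v$-sketches; at the leaves this is required only on $\mathcal P$. Put $\Lambda=\sum_v\nu_v$. Then $T$ is an $(e^\Lambda-1)$-sketch on $\mathcal P^{\otimes p}$. Moreover, with $Z,N$ defined from $T$ as above,*
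$$\mathbb E(Z-\rho N)^2\le e^{29\Lambda}(1-\rho^2)^2\sum_v\nu_v\Big(\frac{n_v}p\Big)^2 .$$

*Proof.* With sums over the nodes $w$ of the subtree rooted at $v$, put
$$\Lambda_v=\sum_w\nu_w,\qquad A_v=\sum_w\nu_wn_w,\qquad B_v=\sum_w\nu_wn_w^2,\qquad V_v=e^{\Lambda_v}-1 .$$
By Lemma 1(d), $T_v$ is a $V_v$-sketch on $\mathcal P^{\otimes n_v}$. At an internal node, so is $T_\ell\otimes T_r$. This proves the first claim.

Replacing $y$ by $-y$ changes neither side of the second claim, so assume $\langle x,y\rangle\ge0$. If $x=y$, both sides vanish. The case $\langle x,y\rangle=0$ follows by continuity as $y$ moves on the unit circle of $\mathcal P$. We may therefore write $\langle x,y\rangle=e^{-\theta}$ with $0<\theta<\infty$.

Put $\rho_v=e^{-n_v\theta}$. For $a=T_vx^{\otimes n_v}$ and $b=T_vy^{\otimes n_v}$, define
$$Z_v=\langle a,b\rangle,\quad N_v=\frac{\|a\|^2+\|b\|^2}2,\quad\Delta_v=\frac{\|a\|^2-\|b\|^2}2,\quad G_v=Z_v-\rho_vN_v .$$
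Their means are $\rho_v,1,0,0$, and $\mathrm{Var}(Z_v),\mathrm{Var}(N_v)\le V_v$. Let $\delta_v=\mathbb E\Delta_v^2$ and $\varepsilon_v=\mathbb EG_v^2$. A prime denotes the same quantity just before $S_v$ is applied. At a leaf, $(a',b')=(x,y)$, so $G'_v=\Delta'_v=0$.

**The sketching step.** Let $z_\pm=a'\pm b'$. Then
$$G_v=\tfrac14\big[(1-\rho_v)\|S_vz_+\|^2-(1+\rho_v)\|S_vz_-\|^2\big],\qquad\Delta_v=\tfrac12\langle S_vz_+,S_vz_-\rangle .$$
Given $z_\pm$, these have means $G'_v$ and $\Delta'_v$. Their conditional standard deviations are at most
$$\tfrac14\sqrt{\nu_v}\,\big[(1-\rho_v)\|z_+\|^2+(1+\rho_v)\|z_-\|^2\big]\qquad\text{and}\qquad\tfrac12\sqrt{\nu_v}\,\|z_+\|\|z_-\| .$$
The vector $z_\pm$ is the image of $x^{\otimes n_v}\pm y^{\otimes n_v}$ under a $V_v$-sketch, so $\mathbb E\|z_\pm\|^4\le4e^{\Lambda_v}(1\pm\rho_v)^2$. The Minkowski and Cauchy–Schwarz inequalities, together with $1-\rho_v^2\le2n_v\theta$, give
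$$\varepsilon_v\le\mathbb EG_v'^2+\nu_ve^{\Lambda_v}(1-\rho_v^2)^2,\qquad\delta_v\le\mathbb E\Delta_v'^2+2\theta n_v\nu_ve^{\Lambda_v}. \tag{8}$$

**The product step.** At an internal node,
$$Z'_v=Z_\ell Z_r,\qquad N'_v=N_\ell N_r+\Delta_\ell\Delta_r,\qquad\Delta'_v=\Delta_\ell N_r+N_\ell\Delta_r .$$
Since $\rho_v=\rho_\ell\rho_r$, it follows that
$$\begin{aligned}\Delta'_v&=\Delta_\ell+\Delta_r+\big[\Delta_\ell(N_r-1)+(N_\ell-1)\Delta_r\big],\\ G'_v&=\rho_rG_\ell+\rho_\ell G_r+\big[G_\ell(Z_r-\rho_r)+\rho_\ell(N_\ell-1)G_r-\rho_v\Delta_\ell\Delta_r\big].\end{aligned}$$
Each term inside a bracket is a centered function of the left subtree times a centered function of the right subtree. The subtrees are independent. So in each line the first term, the second term and the bracket are mutually orthogonal in $L^2$. Bounding the brackets by Cauchy–Schwarz gives
$$\mathbb E\Delta_v'^2\le(1+2V_r)\delta_\ell+(1+2V_\ell)\delta_r, \tag{9}$$
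$$\mathbb EG_v'^2\le(\rho_r^2+3V_r)\varepsilon_\ell+(\rho_\ell^2+3V_\ell)\varepsilon_r+3\rho_v^2\delta_\ell\delta_r. \tag{10}$$

**Solving the recurrences.** For $c\ge1$, Bernoulli's inequality gives $1+cV_w\le e^{c\Lambda_w}$. Induction with (8) and (9) therefore yields
$$\delta_v\le2\theta e^{2\Lambda_v}A_v. \tag{11}$$
Put $f_v=n_v^2\varepsilon_v/(1-\rho_v^2)^2$. Since $\sinh(t)/t$ is increasing for $t>0$ and $n_\ell\ge n_v/3$,
$$\frac{\rho_r(1-\rho_\ell^2)}{1-\rho_v^2}=\frac{\sinh(n_\ell\theta)}{\sinh(n_v\theta)}\le\frac{n_\ell}{n_v},\qquad\frac{1-\rho_\ell^2}{1-\rho_v^2}\le1\le\frac{3n_\ell}{n_v},\qquad\frac{\rho_v}{1-\rho_v^2}\le\frac1{2n_v\theta}.$$
The same bounds hold with $\ell$ and $r$ exchanged. Substituting them and (11) into (8) and (10) gives
$$f_v\le e^{27\Lambda_r}f_\ell+e^{27\Lambda_\ell}f_r+3e^{2\Lambda_v}A_\ell A_r+e^{\Lambda_v}\nu_vn_v^2 .$$
At a leaf only the last term is present. Since $A_\ell+A_r\le A_v$, induction gives
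$$f_v\le e^{27\Lambda_v}\big(B_v+\tfrac32A_v^2\big).$$
By Cauchy–Schwarz, $A_v^2\le\Lambda_vB_v$. Hence $f_v\le e^{29\Lambda_v}B_v$, which at the root is the claim. ∎

Inserting the widths of Definition 3 gives the guarantees used in Theorem 2. The calculation, including the treatment of the shared matrix $U$, is in Appendix A.

**Lemma 5.** *Let $x,y$ be unit vectors. With either kind of leaves, a $(\lambda,M)$-tree $T$ is a $\lambda$-sketch on $\mathrm{span}\{x,y\}^{\otimes p}$ and satisfies (2). The vector $Tx^{\otimes p}$ is computed in time*
$$O\big(I(x)+(p^2/\lambda+ML^2)\log(2pM/\lambda)\big).$$

## 5 Conclusion

We have given an exactly unbiased sketch for the polynomial kernel whose variance bound $(1+\eta)/D$ does not depend on the degree and has the optimal leading constant. Its running time is additive in $p^2$ and $D$, up to logarithmic factors. The results are theoretical: we have not optimized the constants or run experiments.

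We leave two questions open. The first is whether worst-case variance $O(1/D)$, exact unbiasedness and this running time can be achieved together with the ordinary inner product. Theorem 6 only excludes constants below $2$. The second is whether the guarantees of Theorem 2 are attainable in time $\tilde O(\mathrm{nnz}(x)+D+p^2)$.

## References

- T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
- N. Ailon, B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.
- N. Ailon, E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. *Discrete Comput. Geom.*, 2009.
- A. Avramidis, J. Wilson. A splitting scheme for control variates. *Oper. Res. Lett.*, 1993.
- H. Avron, H. Nguyen, D. Woodruff. Subspace embeddings for the polynomial kernel. *NeurIPS*, 2014.
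- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- K. Kang, G. Hooker. Random projections with control variates. *ICPRAM*, 2017.
- P. Kar, H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.
- M. A. Khan, R. Pratap, A. Sharma. Accurate trace estimation with fewer random bits via recursive TensorSketch. arXiv:2609.18577, 2026.
- P. Li, T. Hastie, K. Church. Improving random projections using marginal information. *COLT*, 2006.
- F. Liu, X. Huang, Y. Chen, J. Suykens. Fast learning in reproducing kernel Krein spaces via signed measures. *AISTATS*, 2021.
- Q. Luo, K. Fang, J. Yang, X. Huang. Towards unbiased random features with lower variance for stationary indefinite kernels. arXiv:2104.06204, 2021.
- L. Ma, E. Solomonik. Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. arXiv:2205.13163, 2022.
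- D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*, 2005.
- J. Pennington, F. Yu, S. Kumar. Spherical random features for polynomial kernels. *NeurIPS*, 2015.
- N. Pham, R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. *KDD*, 2013. Revised analysis in arXiv:2505.08146.
- A. Sharma, M. A. Khan, R. Pratap, K. Kang. Improving TensorSketch using complex random variables. arXiv:2608.10523, 2026.
- Z. Song, D. Woodruff, Z. Yu, L. Zhang. Fast sketching of polynomial kernels of polynomial degree. *ICML*, 2021.
- J. Wacker, R. Ohana, M. Filippone. Complex-to-real sketches for tensor products with applications to the polynomial kernel. *AISTATS*, 2023.
- D. Woodruff, A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. *ICML*, 2022.

## Appendix A: Proofs of Lemmas in Section 4

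### A.1 Proof of Lemma 1

(a) We have
$$\mathrm{tr}(SBS^\top)=\mathrm{tr}B+2\sum_{i<j}B_{ij}\xi_{ij},\qquad\xi_{ij}=\mathrm{Re}\big(s_1(i)\overline{s_1(j)}\big)\,\mathbf 1[h_1(i)=h_1(j)].$$
The $\xi_{ij}$ are centered, and $\mathbb E\xi_{ij}^2=\frac12\cdot\frac2m$. Distinct pairs are uncorrelated, since some index belongs to only one of them and its sign averages to zero. The variance is therefore $\frac4m\sum_{i<j}B_{ij}^2\le\frac2m\|B\|_F^2$.

(b) Put $\mu=m/2$. For $\omega\in\mathbb Z_\mu$, let $a_i(\omega)=s_1(i)e^{2\pi\mathrm i\omega h_1(i)/\mu}$, and define $b_j(\omega)$ likewise from $s_2,h_2$. By Parseval's identity,
$$\|Sz\|^2=\frac1\mu\sum_\omega|Y_\omega|^2,\qquad Y_\omega=\sum_{i,j}z_{ij}a_i(\omega)b_j(\omega).$$
Clearly $\mathbb E|Y_\omega|^2=\|z\|^2$. For $\omega\ne\omega'$,
$$\mathbb E\big[a_i(\omega)\overline{a_{i'}(\omega)}\,a_l(\omega')\overline{a_{l'}(\omega')}\big]=\mathbf 1[i=i']\,\mathbf 1[l=l'].$$
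Indeed, the only other pattern that survives the signs is $i=l'\ne l=i'$, and it vanishes on averaging over $h_1$. The same identity holds for $b$. Hence the variables $|Y_\omega|^2$ are pairwise uncorrelated.

For any complex vectors $c_i$,
$$\mathbb E\Big\|\sum_ia_i(\omega)c_i\Big\|^4=\Big(\sum_i\|c_i\|^2\Big)^2+\sum_{i\ne l}|\langle c_i,c_l\rangle|^2\le2\Big(\sum_i\|c_i\|^2\Big)^2 .$$
Applying this first to $b$ and then to $a$ gives $\mathbb E|Y_\omega|^4\le4\|z\|^4$. So $\mathrm{Var}(\|Sz\|^2)\le3\|z\|^4/\mu$.

(c) Assume that $z,z'$ are unit vectors, and write $\langle Sz,Sz'\rangle=\frac14(\|S(z+z')\|^2-\|S(z-z')\|^2)$. The mean is $\langle z,z'\rangle$. The standard deviation is at most $\frac14\sqrt\nu\,(\|z+z'\|^2+\|z-z'\|^2)=\sqrt\nu$.

(d) For the composition, conditioning on $S$ gives $\mathbb E\|S'Sz\|^2=\|z\|^2$ and $\mathbb E\|S'Sz\|^4\le(1+\nu')(1+\nu)\|z\|^4$.

For the tensor product, let $z=\sum_ie_i\otimes z_i$ with $z_i\in\mathcal P'$. Then $\|(\mathrm{Id}\otimes S')z\|^2=\sum_i\|S'z_i\|^2$. By the triangle inequality in $L^2$, $\mathrm{Id}\otimes S'$ is a $\nu'$-sketch on such tensors. The same argument applies to $S\otimes\mathrm{Id}$. Composing the two maps proves the claim. ∎

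### A.2 Proof of Lemma 5

**Time.** The tree has $2p-1$ nodes and at most $L$ levels, so $\sum_vn_v\le pL$. Hence $\sum_vm_v=O(p^2/\lambda+ML^2)$. Hashing $x$ at all leaves, or computing $Ux$ once, costs $O(I(x))$. The remaining work is $O(\sum_vm_v\log m_v)$, and $\log m_v=O(\log(2pM/\lambda))$.

**The leaves.** Let $\mathcal P=\mathrm{span}\{x,y\}$. For hashed leaves put $\kappa=1$. For sampled leaves put
$$\kappa=\sup_{z\in\mathcal P,\ \|z\|=1}\ d\sum_i(Uz)_i^4\ \ge1 .$$
Given $U$, the squared norm $\|S_vz\|^2$ at a sampled leaf is the average of $m_v$ independent copies of $d(Uz)_i^2$ with $i$ uniform. So this leaf is a $(\kappa/m_v)$-sketch on $\mathcal P$.

We claim that
$$\Pr[\kappa>1024\,t]\le2e^{-t/8}\qquad(t\ge1). \tag{12}$$
The argument follows the $\ell_4$ method of Ailon and Liberty (2009). It uses convex concentration (Boucheron et al., 2013, Theorem 6.10, rescaled to signs): if $f$ is convex and $c$-Lipschitz on $\mathbb R^d$ and $\sigma$ is uniform in $\{\pm1\}^d$, then $\Pr[f(\sigma)>\mathbb Ef(\sigma)+s]\le e^{-s^2/(8c^2)}$ for $s>0$.

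Consider the norm $\|a\|_*=(d^{-1}\sum_i(Ha)_i^4)^{1/4}$. With $\odot$ the entrywise product, $d\sum_i(Uz)_i^4=\|\sigma\odot z\|_*^4$. Also,
$$\|a\|_*^4\le\|Ha\|_\infty^2\|a\|^2\le\|a\|_1^2\|a\|^2. \tag{13}$$
Split a unit vector as $z=z'+z''$, where $z'$ keeps the entries with $z_i^2>1/t$. There are at most $t$ of them, so (13) gives $\|\sigma\odot z'\|_*\le t^{1/4}$.

The function $f(\tau)=\|\tau\odot z''\|_*$ is convex. It is $t^{-1/4}$-Lipschitz by (13), because $\|\tau\odot z''\|_1\le\|\tau\|$ and $\|\tau\odot z''\|\le t^{-1/2}\|\tau\|$. The fourth moment bound for Rademacher sums gives $\mathbb Ef(\sigma)\le3^{1/4}$. Taking $s=t^{1/4}$ yields
$$\Pr\big[\|\sigma\odot z\|_*>4t^{1/4}\big]\le e^{-t/8}.$$
Apply this to the at most two vectors of an orthonormal basis of $\mathcal P$. Outside an event of probability at most $2e^{-t/8}$, the triangle inequality gives $\kappa^{1/4}\le4\sqrt2\,t^{1/4}$. This proves (12).

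**Moments.** Condition on $U$ if the leaves are sampled. The $S_v$ are then independent, and Lemma 4 applies with $\nu_v=6\kappa/m_v$. By the choice of widths,
$$\sum_v\nu_v\le\frac{12\kappa\lambda}{c_0},\qquad\sum_v\nu_v\Big(\frac{n_v}p\Big)^2\le\frac{6\kappa}{c_0LMp}\sum_vn_v\le\frac{6\kappa}{c_0M}.$$
By (12), there is an absolute constant $c_0\ge348$ such that $\mathbb E[\kappa e^{348\kappa/c_0}]\le c_0/12$ for both kinds of leaves.

For a unit tensor $z\in\mathcal P^{\otimes p}$, the conditional mean of $\|Tz\|^2$ is always $1$. Using $e^s-1\le se^s$ and $\lambda\le1$, we obtain
$$\mathrm{Var}(\|Tz\|^2)\le\frac{12\lambda}{c_0}\,\mathbb E\big[\kappa e^{12\kappa/c_0}\big]\le\lambda .$$
Likewise,
$$\mathbb E(Z-\rho N)^2\le\frac{6(1-\rho^2)^2}{c_0M}\,\mathbb E\big[\kappa e^{348\kappa/c_0}\big]\le\frac{(1-\rho^2)^2}M .\qquad∎$$

## Appendix B: Optimality of the Leading Constant

Part (a) below uses the classical rank–trace argument. Part (b) uses the contraction calculation behind the fourth moment theorem of Nualart and Peccati (2005).

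**Theorem 6.** *Let $\Phi,\Psi$ be random maps from the unit sphere of $\mathbb R^d$ to $\mathbb R^D$, with $\mathbb E\langle\Phi(x),\Psi(y)\rangle=\langle x,y\rangle^p$ for all unit $x,y$. Let $V$ be the supremum of the variance of this estimator over such pairs.*

*(a) $V\ge1/D-1/d$.*

*(b) If $\Psi=\Phi$, then $V\ge2/D-12p^2/d$.*

*Proof.* (a) Let $G$ be the $d\times d$ matrix of estimates on the standard basis. It has rank at most $D$, so $\|G\|_F^2\ge(\mathrm{tr}\,G)^2/D$. Since $\mathbb EG=\mathrm{Id}$,
$$d^2V\ge\mathbb E\|G\|_F^2-d\ge d^2/D-d .$$

(b) Choose unit vectors $x_i$ whose powers $x_i^{\otimes p}$ form a basis of the symmetric tensors. Define a random linear map $F$ on that space by $Fx_i^{\otimes p}=\Phi(x_i)$. If $x^{\otimes p}=\sum_ic_ix_i^{\otimes p}$, unbiasedness gives $\mathbb E\|\Phi(x)-\sum_ic_i\Phi(x_i)\|^2=0$. So $\Phi(x)=Fx^{\otimes p}$ almost surely for each unit $x$, and $\mathbb EF^\top F$ is the identity on symmetric tensors.

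View the rows $F_1,\dots,F_D$ as symmetric tensors, and put $\tau=p!\sum_j\|F_j\|^2$. Then $\mathbb E\tau=p!\binom{d+p-1}p\ge d^p$.

Let $g$ be an independent standard Gaussian vector. Put $P_j=\langle F_j,g^{\otimes p}\rangle$ and $Q=\sum_jP_j^2$, and fix $F$. By Wick's formula, the Hermite component of degree $2p$ of $P_jP_l$ has second moment
$$\sum_{\pi}\big\langle F_j\otimes F_l,\ \pi(F_j\otimes F_l)\big\rangle ,$$
where $\pi$ ranges over the permutations of the $2p$ tensor positions.

Suppose $\pi$ moves exactly $r$ positions from the first half to the second. Its term equals $\mathrm{tr}(W_jW_j^\top W_lW_l^\top)\ge0$, where $W_j$ is $F_j$ reshaped as a $d^r\times d^{p-r}$ matrix. The cases $r=0$ and $r=p$ each occur for $(p!)^2$ permutations. Keeping only these terms and the constant Hermite component gives
$$\mathbb E_g(P_jP_l)^2\ge(\mathbb E_gP_jP_l)^2+(p!)^2\big(\|F_j\|^2\|F_l\|^2+\langle F_j,F_l\rangle^2\big).$$
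Sum over $j,l$. In the first and last sums, keep only $j=l$ and apply Cauchy–Schwarz. This yields
$$\mathbb E_gQ^2\ge\frac{(\mathbb E_gQ)^2}D+\Big(1+\frac1D\Big)\tau^2 .$$
Now average over $F$. Since $\mathbb EQ=\mathbb E\|g\|^{2p}\ge d^p$, Jensen's inequality gives $\mathbb EQ^2\ge(1+2/D)d^{2p}$. Averaging over $F$ first gives instead
$$\mathbb EQ^2\le(1+V)\,\mathbb E\|g\|^{4p}=(1+V)\prod_{i=0}^{2p-1}(d+2i)\le(1+V)\,d^{2p}e^{4p^2/d}.$$
Hence $1+V\ge(1+2/D)(1-4p^2/d)\ge1+2/D-12p^2/d$. ∎
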